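\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Pf}{Pf}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cS}{\mathcal S}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fg}{\mathfrak g}
\newcommand{\Sine}{\mathrm{Sine}}

\title[Gaussian limits of Pfaffian point processes]{A spectral criterion and optimal rates for Gaussian limits of Pfaffian point processes}
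\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Pfaffian point processes whose kernels satisfy two commutation relations up to trace-class errors. Under growth bounds on the kernel and on the errors, we show that the particle number is asymptotically Gaussian if and only if one error has spectral radius of smaller order than the diverging variance. This extends a theorem of Wang and Xu on errors of bounded rank. For the $\Sine_4$ and $\Sine_1$ processes we prove Berry--Esseen bounds for all bounded, compactly supported test functions. In terms of the ratio $\Lambda$ of the standard deviation to the supremum norm, the rates are $(\log\Lambda)^{-2}$ and $\Lambda^{-1}$ respectively, and both are optimal.
\end{abstract}

\maketitle

\section{Introduction}

For a determinantal point process with Hermitian kernel, the number of points in a set is asymptotically Gaussian as soon as its variance diverges \cite{CL,So00}. Orthogonal and symplectic random matrices lead to Pfaffian point processes instead. Their kernels are not self-adjoint operators, and no equally general statement holds for Pfaffian processes (see Remark~\ref{rem:example}).

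We first fix notation. Let $X$ be a locally compact Polish space with a reference Radon measure. Consider a kernel
\begin{equation}\label{eq:K}
K(x,y)=\lambda\begin{pmatrix}a(x,y)&d(x,y)\\ b(x,y)&a(y,x)\end{pmatrix},\qquad \lambda\in\{\tfrac12,1\},
\end{equation}
with $b$ and $d$ antisymmetric. A point process on $X$ is Pfaffian with kernel $K$ if its correlation functions are
\[
\rho_k(x_1,\dots,x_k)=\Pf\Big[\begin{pmatrix}0&1\\-1&0\end{pmatrix}K(x_i,x_j)\Big]_{i,j=1}^k .
\]
The basic examples on $\R$ are the bulk limits of the symplectic and orthogonal ensembles \cite{Fo}. With $S(x)=\sin(\pi x)/(\pi x)$ and $IS(x)=\int_0^xS$, their kernels are the following functions of $x-y$:
\begin{equation}\label{eq:sine}
K_{\Sine_4}=\frac12\begin{pmatrix}S&S'\\ IS&S\end{pmatrix},\qquad
K_{\Sine_1}=\begin{pmatrix}S&S'\\ IS-\frac12\sgn&S\end{pmatrix}.
\end{equation}
We study the linear statistics $S_f=\sum_xf(x)$, where $x$ runs over the points of the process, and in particular the number $\#_X$ of points in $X$.

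Gaussian limits for these two processes are known mainly for intervals and for regular test functions. Intervals were treated by Costin and Lebowitz \cite{CL}. Forrester and Lebowitz \cite{FL} studied local limit theorems, and Shcherbina \cite{Sh} treated matrix models. For general $\beta$, Killip \cite{Ki} proved Gaussian fluctuations for arcs in the circular ensemble, and Feng, Tian and Wei \cite{FTW} proved a Berry--Esseen bound for the number of points in an arc or interval. Dilations of a smooth function were handled by Lebl\'e \cite{Le} and Lambert \cite{La}. For $\beta\le2$, Gorbunov reduced the regularity to $H^{1/2}$; see \cite{BG} for this result and for rates. Related results for a fixed test function in finite ensembles are in \cite{JM,Zh}.

For general Pfaffian processes, Kargin \cite{Ka} obtained a central limit theorem for a class of finite-rank kernels. Wang and Xu \cite{WX} introduced the finite-rank commutator property (FRCP), gave sufficient conditions for a Gaussian limit under it, and treated dilations of a fixed step function for $\Sine_4$ and $\Sine_1$. The rank in their theorem must stay bounded. For the sine processes this confines the method to a bounded number of intervals.

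In this paper we remove the restriction on the rank and replace the sufficient condition by an equivalence. For the two sine processes we go on to treat all bounded, compactly supported test functions.

Let $A,A^\dag,B,D$ be the operators on $L^2(X)$ with kernels $a(x,y)$, $a(y,x)$, $b(x,y)$, $d(x,y)$. As in \cite{WX}, we assume throughout that the cyclic integrals of these kernels converge, and that they equal the traces of the corresponding products when these are trace class. We write $\|\cdot\|_{\cS_p}$ for the Schatten norms and $r(\cdot)$ for the spectral radius.

\begin{definition}\label{def}
A Pfaffian point process with kernel \eqref{eq:K} has the \emph{trace-class commutator property} if $A$ is trace class, $B$ and $D$ are bounded, and there are $\alpha,\alpha'\in\mathbb C$ with $\lambda(1+\alpha+\alpha')=1$ such that
\[
F=A^\dag B-BA\qquad\text{and}\qquad G=DB-\alpha A^2-\alpha'A
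\]
are trace class. We then fix factorizations $F=F_1F_2$ and $G=G_1G_2$, where $F_1,G_1:\mathcal H\to L^2(X)$ and $F_2,G_2:L^2(X)\to\mathcal H$ are Hilbert--Schmidt and $\mathcal H$ is any Hilbert space. For $m,n\ge0$ we put
\[
\Gamma_{m,n}=\begin{pmatrix}G_2A^nG_1&G_2A^nDA^{\dag m}F_1\\ F_2A^nG_1&F_2A^nDA^{\dag m}F_1\end{pmatrix}.
\]
\end{definition}

The FRCP corresponds to $\mathcal H=\mathbb C^N$. In the next theorem all the data depend on $L$. The implied constants may depend on $m$ and $n$.

\begin{theorem}\label{thm:main}
Let $\mathbb P_L$ be Pfaffian point processes on $X_L$ with the trace-class commutator property, and let $\sigma^2=\Var\#_{X_L}$. Suppose that, for some fixed $M$, as $L\to\infty$:
\begin{itemize}
\item[(i)] $\sigma\to\infty$;
\item[(ii)] $\|A\|+|\alpha|+|\alpha'|=O(1)$;
\item[(iii)] $\|A-A^2\|_{\cS_1}$ and the traces of the diagonal blocks of each $\Gamma_{m,n}$ are $O(\sigma^M)$;
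\item[(iv)] $\|G_2G_1\|_{\cS_2}+\|F_2G_1\|_{\cS_2}=O(\sigma^2)$, and $\|\Gamma_{m,n}\|_{\cS_2}=o(\sigma^3)$ for all $m,n$.
\end{itemize}
Then $(\#_{X_L}-\E\#_{X_L})/\sigma$ converges in distribution to $N(0,1)$ if and only if
\[
r(G)=o(\sigma^2).
\]
\end{theorem}

Theorem~1.2 of \cite{WX} is the ``if'' part in the case where $\dim\mathcal H$ is fixed and every entry of every $\Gamma_{m,n}$ is $o(\sigma^2)$. Indeed, these entries are the inner products in its condition (iv). (When $A$ is not self-adjoint, the power of $A$ in the second argument of those inner products has to be read as a power of $A^*$, as the proof there requires.)

Our second theorem concerns the sine processes. For a random variable $\xi$, let $d_K(\xi)$ be the Kolmogorov distance between $(\xi-\E\xi)/\sqrt{\Var\xi}$ and $N(0,1)$.

\begin{theorem}\label{thm:sine}
There is an absolute constant $C$ with the following property. Let $f:\R\to\R$ be bounded, measurable, compactly supported and not almost everywhere zero, and put $\Lambda=\sqrt{\Var S_f}/\|f\|_\infty$. Then
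\[
d_K(S_f)\le\frac{C}{\log^2(2+\Lambda)}\quad\text{for }\Sine_4,
\qquad\qquad
d_K(S_f)\le\frac C\Lambda\quad\text{for }\Sine_1 .
\]
Each bound is attained, up to a constant factor, along a sequence of indicator functions with $\Lambda\to\infty$.
\end{theorem}

Thus $\|f_L\|_\infty^2=o(\Var S_{f_L})$ suffices for a Gaussian limit. No regularity is needed, and no relation between the variance and the size of the support. This is a counterpart, for the two sine processes, of Soshnikov's theorem on general linear statistics of determinantal processes \cite{So02}. It says nothing when $\Lambda$ stays bounded, which is the regime of \cite{Le,La}.

\begin{corollary}\label{cor}
For both $\Sine_4$ and $\Sine_1$, the following statistics converge to $N(0,1)$ as $L\to\infty$, after centering and division by the standard deviation:
\begin{itemize}
\item[(a)] $\#_{X_L}$, for any bounded Borel sets $X_L$ whose Lebesgue measure tends to infinity;
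\item[(b)] $S_{\varphi(\cdot/L)}$, for any real, bounded, measurable, compactly supported $\varphi\notin H^{1/2}(\R)$.
\end{itemize}
\end{corollary}

Part (b) contains the theorem on step functions \cite[Theorem~1.3]{WX}.

The two theorems are proved separately, by the same plan. We write the square of the Laplace transform as a scalar determinant times a correction, as Tracy and Widom did for finite unions of intervals \cite{TW96}. We then show that only the quadratic part of the correction can obstruct a Gaussian limit. Most of the work concerns $\Sine_4$. There the obstruction comes from the frequencies of $f$ near $\pm\pi$. The variance gives these frequencies an extra logarithmic weight, which yields both the Gaussian limit and its slow rate.

Section~\ref{sec:main} proves Theorem~\ref{thm:main}. Section~\ref{sec:sine} proves Theorem~\ref{thm:sine} and Corollary~\ref{cor}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

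Write $c_k$ for the $k$-th cumulant. Part (a) of the following lemma is \cite[Theorem~1]{Ja}; see also \cite[Lemma~3]{So02}. Part (b) uses the rescaling idea of its proof.

\begin{lemma}\label{lem:cum}
Let $\xi_L$ be real random variables with all moments, mean $0$ and variance $1$.
\begin{itemize}
\item[(a)] If $c_k(\xi_L)\to0$ for all large $k$, then $\xi_L\to N(0,1)$ in distribution.
\item[(b)] If $c_k(\xi_L)=O(1)$ for all large $k$ and $\xi_L\to N(0,1)$, then $c_k(\xi_L)\to0$ for all $k\ge3$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of (b)]
Suppose the cumulants of order at least $k_0\ge3$ are bounded, and let $m_L=\max_{2\le k<k_0}|c_k(\xi_L)|^{1/k}$. Assume that $m_L\to\infty$ along a subsequence. Every cumulant of $\xi_L/m_L$ is then bounded, hence so is every moment, while the second moment tends to zero. By H\"older's inequality all moments of $\xi_L/m_L$ tend to zero, contrary to the definition of $m_L$. So each moment of $\xi_L$ is bounded, and convergence in distribution implies convergence of moments.
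\end{proof}

Put $V_k=\frac12\int_{X^k}\Tr\big(K(x_1,x_2)\cdots K(x_k,x_1)\big)$. The cycle expansion of the Pfaffian (\cite{Dy}, \cite[Proposition~2.2]{WX}) gives the identity of formal power series
\begin{equation}\label{eq:cycle}
\sum_{k\ge1}c_k(\#_X)\frac{t^k}{k!}=\sum_{k\ge1}\frac{(-1)^{k-1}}k\,(e^t-1)^kV_k .
\end{equation}

\begin{proposition}\label{prop:fact}
Assume the trace-class commutator property. Put $z=\lambda(e^t-1)$, $q_z(x)=(1+zx)^2-z^2(\alpha x^2+\alpha'x)$ and
\[
\mathcal M(z)=\begin{pmatrix}G_2\\F_2\end{pmatrix}q_z(A)^{-1}
\begin{pmatrix}-z^2G_1&\ z^3D(1+zA^\dag)^{-1}F_1\end{pmatrix}.
\]
Then, as formal power series in $t$,
\begin{equation}\label{eq:fact}
2\sum_{k\ge1}c_k(\#_X)\frac{t^k}{k!}=\Tr\log q_z(A)+\Tr\log(1+\mathcal M(z)).
\end{equation}
\end{proposition}

\begin{proof}
Let $\Sigma=1+zA-z^2D(1+zA^\dag)^{-1}B$. Since $B(1+zA)=(1+zA^\dag)B-zF$,
\begin{equation}\label{eq:schur}
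\Sigma\,(1+zA)=q_z(A)-z^2G+z^3D(1+zA^\dag)^{-1}F .
\end{equation}
In particular the coefficients of $\Sigma-1$ are trace class.

Expand $2\lambda^{-k}V_k$ as a sum over closed paths of length $k$ in the index set $\{1,2\}$. The path that stays at $2$ contributes $\Tr A^k$. A path with $j\ge1$ visits to $1$ can be rotated to start at one of them. It then contributes the trace of a product of $j$ factors, each equal to $A$ or to some $DA^{\dag m}B$. Summing over all such paths with weight $1/k$ is the same as summing over those that start at $1$ with weight $1/j$. As
\[
1-\Sigma=(-z)A+\sum_{m\ge0}(-z)^{m+2}DA^{\dag m}B,
\]
twice the right side of \eqref{eq:cycle} equals $\Tr\log\Sigma+\Tr\log(1+zA)$. Now $\Tr\log$ is additive on products. Apply it to \eqref{eq:schur}, factor out $q_z(A)$, and move $G_2$ and $F_2$ to the left by cyclicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
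Let $\xi_L$ be the normalized count and fix $k>\max(M,2)$. We claim that
\begin{equation}\label{eq:high}
c_k(\xi_L)=\begin{cases}-(k-1)!\,\lambda^k\Tr(G/\sigma^2)^{k/2}+o(1),&k\text{ even},\\ o(1),&k\text{ odd}.\end{cases}
\end{equation}

The coefficient of $t^k$ in $\log q_z(x)$ is a polynomial in $x$ of degree at most $k$, with bounded coefficients. It vanishes at $x=0$. It also vanishes at $x=1$, because $\lambda(1+\alpha+\alpha')=1$ gives $q_z(1)=e^{2\lambda t}$ for both values of $\lambda$. So it is divisible by $x-x^2$, and the first term of \eqref{eq:fact} contributes $O(\sigma^M)$.

Next write $\mathcal M(z)=\sum_{j\ge2}\mathcal M_jz^j$. Each block of $\mathcal M_j$ is a finite combination, with bounded coefficients, of the corresponding blocks of the $\Gamma_{m,n}$, and
\[
\mathcal M_2=-\begin{pmatrix}G_2G_1&0\\F_2G_1&0\end{pmatrix}.
\]
Hence $\Tr\mathcal M_j=O(\sigma^M)$, $\|\mathcal M_2\|_{\cS_2}=O(\sigma^2)$, and $\|\mathcal M_j\|_{\cS_2}=o(\sigma^j)$ for $j\ge3$. The coefficient of $t^k$ in $\Tr\log(1+\mathcal M)$ is a combination of the traces $\Tr(\mathcal M_{j_1}\cdots\mathcal M_{j_l})$ with $j_1+\dots+j_l\le k$. Those with $l=1$ are $o(\sigma^k)$. Those with $l\ge2$ are bounded by $\prod_i\|\mathcal M_{j_i}\|_{\cS_2}$, which is $o(\sigma^k)$ unless $k=2l$ and all $j_i=2$. The remaining term is
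\[
(-1)^{l-1}\lambda^k\Tr(\mathcal M_2^l)/l=-\lambda^k\Tr(G^l)/l .
\]
This proves \eqref{eq:high}.

Let $\gamma_j$ be the eigenvalues of $G/\sigma^2$, in order of decreasing modulus. The operators $G$ and $G_2G_1$ have the same nonzero eigenvalues. By (iv) and Weyl's inequality, $\sum_j|\gamma_j|^2=O(1)$. Also $\Tr(G/\sigma^2)^l=\sum_j\gamma_j^l$. If $\gamma_1\to0$, these sums tend to zero for $l\ge3$, and Lemma~\ref{lem:cum}(a) gives the Gaussian limit.

Conversely, suppose that $\xi_L\to N(0,1)$. By \eqref{eq:high} and Lemma~\ref{lem:cum}(b), there is $l_0\ge3$ such that $\sum_j\gamma_j^l\to0$ for all $l\ge l_0$. If $\gamma_1\not\to0$, pass to a subsequence along which $\gamma_j\to\zeta_j$ for every $j$, with $\zeta_1\ne0$. Since $|\gamma_j|=O(j^{-1/2})$, dominated convergence gives $\sum_j\zeta_j^l=0$ for $l\ge l_0$. The meromorphic function $\sum_j\zeta_j^{l_0}/(1-w\zeta_j)$ then vanishes near $w=0$. This is impossible, because it has a pole at $1/\zeta_1$.
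\end{proof}

\begin{remark}\label{rem:example}
Conditions (i)--(iv) alone do not give a Gaussian limit. On $X=\{1,\dots,L\}$ take $\lambda=1$, $a(x,y)=\frac12\delta_{xy}$ and $b=d=\frac12\sgn(x-y)$. Expand the Pfaffian at $k$ distinct points over subsets of these points. Each even subset contributes $2^{-k}$ and each odd one contributes $0$, so $\rho_k=\frac12$. The process is therefore empty or full, each with probability $\frac12$, and $\sigma=L/2$. Conditions (i)--(iv) hold with $\alpha=\alpha'=0$, $F_1=F_2=0$, $G_1=D$ and $G_2=B$, since $\|B\|_{\cS_2}=\|D\|_{\cS_2}\le\sigma$.
\end{remark}

\section{Optimal rates for the Pfaffian $\Sine_4$ and $\Sine_1$ processes}\label{sec:sine}

We work with the circular ensembles, for which all determinants are finite. Let $\ell$ be an even integer and $\T=\R/\ell\mathbb Z$. Place $\ell/2$ points ($\beta=4$) or $\ell$ points ($\beta=1$) on $\T$, with density proportional to $\prod_{i<j}|\sin(\pi(x_i-x_j)/\ell)|^\beta$. These processes are Pfaffian. Their kernels are \eqref{eq:sine} with $S(x)$ replaced by $\sin(\pi x)/(\ell\sin(\pi x/\ell))$; see \cite{Dy,Fo}.

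Let $Z(t)=\E e^{tS_f}$. If $f$ is bounded and compactly supported, then by Hadamard's inequality $Z(t)$ converges to its $\Sine_\beta$ counterpart as $\ell\to\infty$, locally uniformly in $t\in\mathbb C$. So it suffices to prove the upper bounds of Theorem~\ref{thm:sine} on $\T$, uniformly in $\ell$.

Until Section~\ref{ss:sharp}, $f$ is real and $\ell$-periodic, $\|f\|_\infty=1$, and $\sigma^2=\Var S_f$. Constants implied by $\lesssim$ and $O(\cdot)$ are absolute, and $c$ denotes small positive absolute constants.

We use both periodic and antiperiodic functions, with $L^p$ norms $\|\cdot\|_p$ taken over a period. Periodic functions have frequencies $k\in\frac{2\pi}\ell\mathbb Z$, and $\hat f(k)=\ell^{-1/2}\int_0^\ell fe^{-ikx}dx$. Antiperiodic functions have frequencies $p,q\in\frac{2\pi}\ell(\mathbb Z+\frac12)$. Let
\[
V=\operatorname{span}\{e^{ipx}:|p|<\pi\}.
\]
Let $P$ be the orthogonal projection onto $V$, and put $Q=1-P$ and $T_\varphi=P\varphi|_V$. On antiperiodic functions the derivative $\partial$ is invertible, and $\partial^{-1}$ has kernel $\frac12\sgn(x-y)$ on $[0,\ell]^2$. Transposes refer to the bilinear pairing $(u,v)=\int uv$.

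A function $m$ of the frequency also denotes the corresponding Fourier multiplier. If $m\in C_c^\infty(\R)$, then $mu=\int_\R\check m(h)\tau_hu\,dh$, where $\check m$ is a Schwartz function and $\tau_hu=u(\cdot-h)$. Fix an even smooth $\kappa$ with $1_{[-1/2,1/2]}\le\kappa\le1_{[-1,1]}$, and let $\kappa_\delta=\kappa(\cdot/\delta)$. With $\Delta_hf=f-\tau_hf$, define
\begin{equation}\label{eq:s}
d\mu=\Big(\int_\R\frac{|\Delta_hf(x)|^2}{1+h^2}\,dh\Big)dx,\qquad
s^2=\mu(\T)=2\pi\sum_k(1-e^{-|k|})|\hat f(k)|^2 .
\end{equation}
Write $\|u\|_\mu$ for the norm in $L^2(\mu)$. Then $\|u\|_\mu\lesssim\|u\|_2$, and a change of variables gives
\[
\iint\frac{|\Delta_hf|^2|\tau_hu|^2}{1+h^2}\,dx\,dh=\|u\|_\mu^2 .
\]

Put $\psi=e^{tf}$ and $g=\psi-1$. The following formulas are classical; see \cite{TW98}.

\begin{lemma}\label{lem:dB}
We have $Z(t)^2=\det\frac12(T_\psi+\partial^{-1}T_\psi\partial)$ for $\beta=4$, and $Z(t)^2=\det(\partial P\psi\partial^{-1}\psi|_V)$ for $\beta=1$.
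\end{lemma}

\begin{proof}
For $\beta=4$ the density is a multiple of the confluent determinant $\det[e^{ipx_j},\,ipe^{ipx_j}]$, with $|p|<\pi$. For $\beta=1$ and ordered points it is a multiple of $\det[e^{ipx_j}]$. By de Bruijn's formulas \cite{dB}, $Z(t)$ is a constant multiple of the Pfaffian of the form on $V$ given by
\[
\int\psi(uv'-u'v)=(u,(T_\psi\partial+\partial T_\psi)v),\qquad\text{respectively}\qquad(\psi u,\partial^{-1}\psi v).
\]
Square, and normalize at $t=0$.
\end{proof}

For $|t|\le c$ the operator $T_\psi$ is invertible. Put $U=T_\psi^{-1}$ and $W=Q\psi U$. Then $U^T=U$ and
\begin{equation}\label{eq:graph}
\psi Uu=u+Wu\qquad(u\in V).
\end{equation}
The bound on $\log\det T_\psi$ below is a commutator estimate of the kind used in \cite{BD}.

\begin{lemma}\label{lem:W}
We have $\|QfP\|_{\cS_2}\lesssim s$. For complex $|t|\le c$,
\[
\|W\|\lesssim|t|,\qquad\|W\|_{\cS_2}\lesssim|t|s,\qquad|\log\det T_\psi-t\Tr T_f|\lesssim|t|^2s^2,
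\]
and
\begin{equation}\label{eq:param}
Wu=Q(1+gP)^{-1}(\psi v-u)\qquad\text{for all }u,v\in V .
\end{equation}
\end{lemma}

\begin{proof}
For bounded periodic $\varphi$ we have $\|Q\varphi P\|_{\cS_2}^2=\sum_k\min(|k|/2\pi,1)|\hat\varphi(k)|^2$. The Hilbert--Schmidt bounds follow from \eqref{eq:s}, applied to $f$ and to $\psi$, since $|\Delta_h\psi|\lesssim|t||\Delta_hf|$. The bound on $\|W\|$ follows from $W=QgU$. By \eqref{eq:graph},
\[
\frac d{dt}\log\det T_\psi=\Tr(Pf\psi U)=\Tr T_f+\Tr(PfQW),
\]
and the last term is $O(|t|s^2)$. Finally, \eqref{eq:graph} gives $(1+gP)(Wu+v-Uu)=\psi v-u$, which implies \eqref{eq:param}.
\end{proof}

Let $\chi(\tau)=\E e^{i\tau(S_f-\E S_f)/\sigma}$. We shall use Esseen's inequality \cite[XVI.3]{Fe}:
\begin{equation}\label{eq:esseen}
d_K(S_f)\lesssim\int_{-T}^T|\chi(\tau)-e^{-\tau^2/2}|\,\frac{d\tau}{|\tau|}+\frac1T\qquad(T>0).
\end{equation}

\subsection{The Pfaffian $\Sine_4$ process}

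Let $\beta=4$. We may assume that $\sigma$ exceeds a large absolute constant, since otherwise the bound is trivial. Note that $\sigma\le\ell$. We first recall the classical formula for the variance.

\begin{lemma}\label{lem:var}
Let $\varrho(k)=\ell^{-1}\sum_{||k|-\pi|<p<\pi}1/p$. Then
\[
\sigma^2=\sum_k|\hat f(k)|^2\Big(\frac12\min\Big(\frac{|k|}{2\pi},1\Big)+\frac{|k|}4\varrho(k)\Big).
\]
In particular $s\lesssim\sigma$.
\end{lemma}

\begin{proof}
Take logarithms in Lemma~\ref{lem:dB} and compare the coefficients of $t^2$:
\[
2\sigma^2=\|f\|_2^2-\frac1\ell\sum_{|p|,|q|<\pi}|\hat f(p-q)|^2\frac{(p+q)^2}{4pq}.
\]
For $p-q=k\in[0,2\pi]$, the fraction equals $1+\frac k4(\frac1q-\frac1p)$. There are $\ell(1-k/2\pi)$ such pairs, and over them $\sum1/p=-\sum1/q=\ell\varrho(k)$. Negative $k$ are symmetric.
\end{proof}

Fix an odd $N\in C_c^\infty(\R)$ with $N(p)=ip$ on $[-\pi,\pi]$. For odd $m\in C_c^\infty(\R)$ the double commutator $[\varphi,[\varphi,m]]$ is antisymmetric, and
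\begin{equation}\label{eq:double}
(u,[\varphi,[\varphi,m]]v)=\iint(\Delta_h\varphi)^2\,\check m(h)\,u\,\tau_hv\,dx\,dh .
\end{equation}
Put $C=\frac12[\psi,[\psi,N]]$. Then $\frac12(\partial T_{\psi^2}+T_{\psi^2}\partial)=P(\psi N\psi+C)|_V$. Multiply by $U$ on both sides and use \eqref{eq:graph}. Since $N$ commutes with $P$, Lemma~\ref{lem:dB} gives
\begin{equation}\label{eq:Z4}
Z(2t)^2=(\det T_\psi)^2\det(1+\partial^{-1}E),\qquad E=W^TNW+UPCU .
\end{equation}
This is the analogue of \eqref{eq:fact}. We estimate the eigenvalues and the trace of $\partial^{-1}E$ separately.

The difficulty is that $\|\partial^{-1}\|$ is of order $\ell$. Its kernel is bounded, however, and we exploit this by giving $V$ the norm $\|u\|_\star=\|u\|_\infty+\|u'\|_2$. For an operator $X$ from $V$ to an $L^2$ space, define
\[
\fa(X)=\sup_{\|u\|_\star\le1}\|Xu\|,\qquad\fp(X)=\sup_J\|XJ\|_{\cS_2},\qquad\fg(X)=\sqrt{\fa(X)\fp(X)},
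\]
where $J$ runs over contractions from Hilbert spaces into $(V,\|\cdot\|_\star)$. Thus $\fp$ is Pietsch's $2$-summing norm \cite{Pi}, and $\fa\le\fg\le\fp$. The symbols $\|X\|$ and $\|X\|_{\cS_2}$ still refer to the $L^2$ norm on $V$.

\begin{lemma}\label{lem:norms}
Let $\delta>0$, and let $\nu$ be a finite measure on $\T$.
\begin{itemize}
\item[(a)] $\|X\|\lesssim\fa(X)$ and $\|X\|_{\cS_2}\lesssim\fp(X)$.
\item[(b)] If $\|Xu\|\le\|u\|_{L^2(\nu)}$ for all $u$, or $\|Xu\|\le\|\kappa_\delta u\|_{L^2(\nu)}$ for all $u$, then $\fp(X)\lesssim\nu(\T)^{1/2}$.
\item[(c)] $\fa(X(1-\kappa_\delta))\lesssim\|X\|/\delta$ and $\fp(X(1-\kappa_\delta))\lesssim\|X\|_{\cS_2}/\delta$.
\item[(d)] $\|Y\partial^{-1}X^T\|_{\cS_2}\lesssim\fg(X)\fg(Y)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds because $\|u\|_\star\le(1+\pi)\|u\|_2$ on $V$.

For (b), let $J$ be a contraction and let $(\xi_i)$ be orthonormal. Then $\sum_i|J\xi_i(x)|^2\le1$ for every $x$, and we integrate against $\nu$. The same applies to $\kappa_\delta J$, since $\int|\check\kappa_\delta|$ does not depend on $\delta$.

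Part (c) follows from $|1-\kappa_\delta(p)|\le2|p|/\delta$.

For (d), we have $\partial^{-1}u(x)=(b_x,u)$ on $V$, where
\[
b_x(y)=\frac2\ell\sum_{0<p<\pi}\frac{\sin p(x-y)}p .
\]
The partial sums of the Fourier series of a square wave are uniformly bounded, and $\|b_x'\|_2=1$. Hence $\|b_x\|_\star\lesssim1$, and $|\partial^{-1}X^T\xi(x)|=|(Xb_x,\xi)|\lesssim\fa(X)\|\xi\|$. Together with (a), this gives $\|\partial^{-1}X^T\xi\|_\star\lesssim\fa(X)\|\xi\|$. Therefore $\|Y\partial^{-1}X^T\|_{\cS_2}\lesssim\fp(Y)\fa(X)$. By transposition it is also $\lesssim\fp(X)\fa(Y)$. Take the geometric mean.
\end{proof}

\begin{lemma}\label{lem:XY}
For $|t|\le c$ we can write $E=X^TY$, where $X$ and $Y$ are analytic in $t$ and $\fp(X)+\fp(Y)\lesssim|t|\sigma$. In particular $\|E\|_{\cS_1}\lesssim|t|^2\sigma^2$.
\end{lemma}

\begin{proof}
For $u\in V$ let $u_0=\kappa u$ and $v=\kappa_2(\psi^{-1}u_0)\in V$. Since $\kappa_2u_0=u_0$,
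\[
\psi v-u_0=\int\check\kappa_2(h)\,(e^{t\Delta_hf}-1)\,\tau_hu_0\,dh .
\]
By \eqref{eq:param} and the Cauchy--Schwarz inequality, $\|W\kappa u\|_2\lesssim|t|\|\kappa u\|_\mu$. Apply Lemma~\ref{lem:norms}(b) to $W\kappa$ and Lemma~\ref{lem:norms}(c) to $W(1-\kappa)$. This gives $\fp(W)\lesssim|t|\sigma$.

By \eqref{eq:double} we may take, with values in $L^2(0,\ell)\oplus L^2((0,\ell)\times\R)$,
\[
Xu=\Big(Wu,\ \frac{\Delta_h\psi}{1+|h|}\,Uu\Big),\qquad
Yu=\Big(NWu,\ \tfrac12(1+|h|)\check N(h)\,\Delta_h\psi\;\tau_hUu\Big).
\]
By \eqref{eq:graph}, $\|Uu\|_\mu\lesssim\|u\|_\mu+\|Wu\|_2$. Hence $\|Xu\|+\|Yu\|\lesssim\|Wu\|_2+|t|\|u\|_\mu$, and the bound on $\fp$ follows. The last assertion follows from Lemma~\ref{lem:norms}(a).
\end{proof}

\begin{proposition}\label{prop:eig}
For complex $|t|\le c\sigma^{-1/4}$, the eigenvalues $z_j$ of $\partial^{-1}E$ satisfy
\[
\sum_j|z_j|^2\lesssim\frac{|t|^4\sigma^4}{\log^2\sigma},\qquad
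\sum_j\frac{|z_j|^2}{1+|z_j|}\lesssim\Big(\frac{|t|^2\sigma^2}{\log\sigma}\Big)^{4/3}+|t|^4\sigma^{15/4}.
\]
\end{proposition}

\begin{proof}
Call a product $X^TY$ \emph{small} if $\fg(X)\fg(Y)\lesssim|t|^2\sigma^{7/4}$. We show that $E$ is one explicit term plus a bounded number of small products. Put $\delta=\sigma^{-1/8}$.

\emph{Step 1: reduction to the quadratic part.} By Lemma~\ref{lem:XY} and Cauchy's estimates, $X$ and $Y$ differ from their linear Taylor terms by $O(|t|^2\sigma)$ in the norm $\fp$. Since $|t|^3\sigma^2\le|t|^2\sigma^{7/4}$, the operator $E-t^2E_0$ is a sum of two small products, where
\[
E_0=PfQNfP+\tfrac12P[f,[f,N]]P .
\]
Let $m_\flat(p)=N(p)\kappa_\delta(|p|-\pi)1_{|p|>\pi}$ and $m=N1_{|p|>\pi}-m_\flat$. The multiplier $m$ is smooth and odd, and it vanishes on $V$. Hence $PfmfP=-\frac12P[f,[f,m]]P$, and
\begin{equation}\label{eq:E0}
E_0=\tfrac12P[f,[f,n]]P+Pfm_\flat fP,\qquad n=N-m .
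\end{equation}

\emph{Step 2: the smooth part.} The function $n$ is bounded, is supported in a fixed interval, and satisfies $\int|n'''|\lesssim\delta^{-2}$. So $|\check n(h)|\lesssim\delta^{-2}(1+|h|)^{-3}$. Put
\[
X'u=\frac{\Delta_hf\;\Delta_hu}{1+h^2},\qquad Y'v=(1+h^2)\,\check n(h)\,\Delta_hf\;\tau_hv .
\]
By \eqref{eq:double}, $(X'u,Y'v)$ differs from the antisymmetric form $(u,[f,[f,n]]v)$ by a symmetric form. Therefore
\[
P[f,[f,n]]P=\tfrac12\big(X'^TY'-Y'^TX'\big).
\]
Lemma~\ref{lem:norms}(b) gives $\fp(X')\lesssim\sigma$ and $\fp(Y')\lesssim\delta^{-2}\sigma$. Moreover $\fa(X')\lesssim1$, because $\|\Delta_hu\|_2\le|h|\|u'\|_2$. Thus $\fg(X')\fg(Y')\lesssim\delta^{-2}\sigma^{3/2}=\sigma^{7/4}$, and the first term of \eqref{eq:E0} contributes two small products to $E$.

\emph{Step 3: the frequencies near $\pm\pi$.} Let $\Theta$ be the projection onto the frequencies $\pi<|p|\le\pi+\delta$. Let $f_\delta$ be the part of $f$ with frequencies $||k|-\pi|\le2\delta$. For these $k$ we have $\varrho(k)\gtrsim\log\sigma$, since $\ell\ge\sigma$. By Lemma~\ref{lem:var},
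\begin{equation}\label{eq:fdelta}
\|f_\delta\|_2^2\lesssim\sigma^2/\log\sigma .
\end{equation}
The second term of \eqref{eq:E0} is $(\Theta fP)^Tm_\flat(\Theta fP)$. Comparing frequencies, we find
\[
\Theta fP=X_\flat+X_\sharp,\qquad X_\flat=\Theta f_\delta\kappa_\delta,\qquad X_\sharp=\Theta fP(1-\kappa_\delta).
\]
Lemma~\ref{lem:norms}(b) gives $\fg(X_\flat)\lesssim\sigma$. As $\|\Theta fP\|\le1$ and $\|\Theta fP\|_{\cS_2}\lesssim\sigma$, Lemma~\ref{lem:norms}(c) gives $\fg(X_\sharp)\lesssim\sigma^{1/2}/\delta=\sigma^{5/8}$. So the three terms that contain $X_\sharp$ contribute small products.

\emph{Step 4: the eigenvalues.} We have shown that $E=\sum_{i=0}^7X_i^TY_i$, where $X_0=tX_\flat$, $Y_0=tm_\flat X_\flat$, and the other products are small. Rescale the factors so that $\fg(X_i),\fg(Y_i)\lesssim|t|\sigma^{7/8}$ for $i\ge1$. The nonzero $z_j$ are the nonzero eigenvalues of the block operator $R=(Y_i\partial^{-1}X_j^T)_{i,j}$. Write $R=R_0+R_1$, where $R_0$ is the $(0,0)$ block. By Lemma~\ref{lem:norms}(d),
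\[
\|R_1\|_{\cS_2}\lesssim|t|^2\sigma^{15/8}.
\]

To bound $R_0=t^2m_\flat\Theta f_\delta\kappa_\delta^2\partial^{-1}f_\delta\Theta$, note that $\kappa_\delta^2$ is an integral of translations against a measure of bounded total variation. So it suffices to bound $(\tau_{-h}f_\delta)\partial^{-1}f_\delta$ uniformly in $h$. Up to contractions on both sides, this is $\phi\,\partial^{-1}\phi$ with $\phi=(|f_\delta|^2+|\tau_{-h}f_\delta|^2)^{1/2}$. The change of variable $x\mapsto\int_0^x\phi^2$ turns it into the operator with kernel $\frac12\sgn(x-y)$ on an interval of length $\|\phi\|_2^2$. That operator has singular values $\|\phi\|_2^2/(\pi|2j+1|)$, $j\in\mathbb Z$. By \eqref{eq:fdelta},
\[
\|R_0\|_{\cS_2}\le\|R_0\|_{\cS_{4/3}}\lesssim|t|^2\sigma^2/\log\sigma .
\]

Weyl's inequality states that $\sum\Phi(|z_j|)\le\sum\Phi(s_j(R))$ for convex increasing $\Phi$ with $\Phi(0)=0$, where the $s_j$ are the singular values \cite[Chapter~1]{Si}. The choice $\Phi(x)=x^2$ gives the first claim. For the second take $\Phi(x)=x^2/(1+x)$, and use $s_{2j}(R)\le s_{2j-1}(R)\le s_j(R_0)+s_j(R_1)$ together with $\Phi(x+y)\lesssim x^{4/3}+y^2$.
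\end{proof}

The trace of $\partial^{-1}E$ is a sum over $p$ with weights $1/p$. To avoid losing a factor $\log\ell$, we must control the frequencies near $\pm\pi$ of nonlinear functions of $f$. For a frequency $0<p\le1$ define, on periodic functions,
\[
\eta(k)=\min\{1,\max(p,||k|-\pi|)\},\qquad\omega_p=(p/\eta)^{1/16},\qquad\|u\|_\pm=\|\omega_p^{\pm1}u\|_2 .
\]
Then $\omega_p\le1$ and $|(u,v)|\le\|u\|_-\|v\|_+$. Since $p\ge\pi/\ell$, every nonincreasing $\Phi\ge0$ satisfies
\begin{equation}\label{eq:sum}
\frac1\ell\sum_{||k|-\pi|<1}\Phi(\eta(k))\lesssim\int_0^1\Phi(y)\,dy .
\end{equation}

\begin{lemma}\label{lem:mult}
Multiplication by $f$ has norm $O(\sigma^{1/4})$ for both $\|\cdot\|_+$ and $\|\cdot\|_-$.
\end{lemma}

\begin{proof}
We have
\[
\|\eta^{-1/4}f\eta^{1/4}-f\|_{\cS_2}^2=\sum_k|\hat f(k)|^2\,\frac1\ell\sum_{k'}\Big|\Big(\frac{\eta(k'-k)}{\eta(k')}\Big)^{1/4}-1\Big|^2 .
\]
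Put $\epsilon=\min(|k|,1)$, so that $|\eta(k'-k)-\eta(k')|\le\epsilon$. Use $|x^{1/4}-1|\le\min(|x-1|,|x-1|^{1/4})$. By \eqref{eq:sum}, the $k'$ with $||k'|-\pi|<1$ contribute at most a constant times
\[
\int_0^1\min\{(\epsilon/y)^2,(\epsilon/y)^{1/2}\}\,dy\lesssim\epsilon
\]
to the inner average. The other $k'$ have $\eta(k')=1$, and only $O(\ell)$ of them give nonzero terms, so they contribute $O(\epsilon^2)$. Thus $\|\eta^{-1/4}f\eta^{1/4}\|\lesssim1+s\lesssim\sigma$.

The operator $\eta^{-z}f\eta^z$ therefore has norm at most $1$ for $\operatorname{Re}z=0$, and norm $O(\sigma)$ for $\operatorname{Re}z=\frac14$. By the three lines theorem its norm at $z=\frac1{16}$ is $O(\sigma^{1/4})$. This is the claim for $\|\cdot\|_+$. The other claim follows by taking adjoints.
\end{proof}

\begin{proposition}\label{prop:trace}
For complex $|t|\le c\sigma^{-1/4}$ we have $|\Tr(\partial^{-1}E)|\lesssim|t|^2\sigma^2$.
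\end{proposition}

\begin{proof}
Let $I(p)=(e^{-ipx},Ee^{ipx})$. As $E$ is antisymmetric,
\[
\Tr(\partial^{-1}E)=\frac2\ell\sum_{0<p<\pi}\frac{I(p)}{ip}.
\]
The terms with $p>1$ contribute $O(\|E\|_{\cS_1})=O(|t|^2\sigma^2)$. Fix $0<p\le1$ and put
\[
\theta_p^2=\sum_k\omega_p(k)^2\min(|k|,1)^2|\hat f(k)|^2 .
\]
By Lemma~\ref{lem:mult}, multiplication by $g$ has norm at most $\frac12$ for both norms $\|\cdot\|_\pm$.

Apply \eqref{eq:param} with $u=e^{\pm ipx}$ and $v=e^{\pm ipx}\kappa(\psi^{-1})\in V$. Let $P_\pm$ be the multiplier $1_{|k\pm p|<\pi}$ on periodic functions. We obtain $We^{\pm ipx}=e^{\pm ipx}w_\pm$, where
\[
w_\pm=(1-P_\pm)\zeta_\pm,\qquad\zeta_\pm=(1+gP_\pm)^{-1}r_0,\qquad r_0=\int\check\kappa(h)(e^{t\Delta_hf}-1)\,dh .
\]
The function $r_0$ is the same for both signs, and $\|w_\pm\|_2\lesssim\|r_0\|_2\lesssim|t|\sigma$. Expanding the exponential and using Lemma~\ref{lem:mult} for $f$ and its translates, we get
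\[
\|e^{t\Delta_hf}-1\|_+\lesssim|t|\,\|\Delta_hf\|_+\lesssim|t|(1+|h|)\theta_p .
\]
Hence $\|w_+\|_+\le\|\zeta_+\|_+\lesssim|t|\theta_p$. Next, the resolvent identity gives
\[
w_--w_+=\big[1+(1-P_-)(1+gP_-)^{-1}g\big](P_+-P_-)\zeta_+ .
\]
The multiplier $P_+-P_-$ is supported where $\omega_p=1$. Therefore
\begin{equation}\label{eq:diff}
\|w_--w_+\|_-\lesssim\|\zeta_+\|_+\lesssim|t|\theta_p .
\end{equation}

By \eqref{eq:graph}, $Ue^{\pm ipx}=e^{\pm ipx}u_\pm$ with $u_\pm=\psi^{-1}(1+w_\pm)$, and $\|u_\pm\|_\mu\lesssim\sigma$. Conjugation by $e^{ipx}$ replaces $N$ by $N(\cdot+p)$, that is, $\check N(h)$ by $e^{-iph}\check N(h)$. So \eqref{eq:Z4} and \eqref{eq:double} give
\begin{align*}
I(p)&=(w_-,Nw_+)+(u_-,Cu_+)+O(p|t|^2\sigma^2)\\
&=(w_--w_+,\,Nw_++y)+O(p|t|^2\sigma^2),\qquad y=\psi^{-1}Cu_+ .
\end{align*}
The second line uses the antisymmetry of $N$ and $C$.

From $|(v,Cu_+)|\lesssim|t|^2\|v\|_\mu\|u_+\|_\mu$ we get $\|y\|_2\lesssim|t|^2\sigma$ and $\|y\|_1\lesssim|t|^2\sigma^2$. Since $|\hat y(k)|\le\ell^{-1/2}\|y\|_1$, inequality \eqref{eq:sum} shows that $\|y\|_+\lesssim p^{1/16}(\|y\|_1+\|y\|_2)$. Also $\|y\|_+\le\|y\|_2$. Combining these two bounds with exponents $\frac14$ and $\frac34$,
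\[
\|y\|_+\lesssim p^{1/64}|t|^2\sigma^{5/4}\lesssim p^{1/64}|t|\sigma .
\]
With \eqref{eq:diff} we conclude that
\[
|I(p)|\lesssim|t|^2\big(\theta_p^2+p^{1/32}\sigma^2\big).
\]

It remains to sum over $p$. Clearly $\ell^{-1}\sum_{0<p\le1}p^{-31/32}\lesssim1$. Splitting the next sum at $p=\min(1,||k|-\pi|)$ gives
\[
\frac1\ell\sum_{0<p\le1}\frac{\omega_p(k)^2}p\lesssim1+\varrho(k).
\]
Hence $\ell^{-1}\sum_{0<p\le1}\theta_p^2/p\lesssim\sigma^2$ by Lemma~\ref{lem:var}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sine} for $\Sine_4$]
By \eqref{eq:Z4},
\[
Z(2t)^2=e^{H(t)}\prod_j(1+z_j)e^{-z_j},\qquad H(t)=2\log\det T_\psi+\Tr(\partial^{-1}E).
\]
By Lemma~\ref{lem:W} and Proposition~\ref{prop:trace}, the analytic function $H$ differs from a linear one by $O(|t|^2\sigma^2)$ for $|t|\le c\sigma^{-1/4}$. The product equals $1$ up to terms of fourth order at $t=0$, so $H$ and $2\log Z(2t)$ have the same quadratic Taylor polynomial. Apply Cauchy's estimates and put $t=i\tau/2\sigma$. For complex $|\tau|\le c\sigma^{3/4}$ we get
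\begin{equation}\label{eq:chi}
\chi(\tau)^2=\exp\big(-\tau^2+O(|\tau|^3\sigma^{-3/4})\big)\prod_j(1+z_j)e^{-z_j}.
\end{equation}

For complex $|\tau|\le c\sqrt{\log\sigma}$, Proposition~\ref{prop:eig} gives $|z_j|\le\frac12$ for all $j$. On this disc we can therefore write, with $\Psi$ analytic,
\begin{equation}\label{eq:Psi}
\chi(\tau)=e^{-\tau^2/2+\Psi(\tau)},\qquad|\Psi(\tau)|\lesssim\frac{|\tau|^3+|\tau|^4}{\log^2\sigma}\lesssim1 .
\end{equation}

For real $|\tau|\le c\log^2\sigma$, use the inequality $\log|(1+z)e^{-z}|\lesssim|z|^2/(1+|z|)$ and the second bound of Proposition~\ref{prop:eig}. By \eqref{eq:chi},
\[
\log|\chi(\tau)|^2\le-\tau^2+O\Big(|\tau|^3\sigma^{-3/4}+\Big(\frac{\tau^2}{\log\sigma}\Big)^{4/3}+\tau^4\sigma^{-1/4}\Big)\le-\frac{\tau^2}2 .
\]
Now apply \eqref{eq:esseen} with $T=c\log^2\sigma$. The range $|\tau|\le c\sqrt{\log\sigma}$ contributes $O(\log^{-2}\sigma)$ by \eqref{eq:Psi}. The remaining range contributes $O(\sigma^{-c})$.
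\end{proof}

\subsection{The Pfaffian $\Sine_1$ process}

This case is much shorter, because $\partial^{-1}$ acts only on high frequencies.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sine} for $\Sine_1$]
Lemma~\ref{lem:dB} and \eqref{eq:graph} give
\[
Z(t)^2=(\det T_\psi)^2\det(1+\partial W^T\partial^{-1}W).
\]
Here $\|\partial P\|\le\pi$ and $\|\partial^{-1}Q\|\le1/\pi$. By Lemma~\ref{lem:W}, the operator $\partial W^T\partial^{-1}W$ has norm $O(|t|^2)$ and trace norm $O(|t|^2s^2)$. Hence $|\log Z(t)-t\,\E S_f|\lesssim|t|^2s^2$ for $|t|\le c$.

Comparing the coefficients of $t^2$ gives
\[
\sigma^2=\frac1\ell\sum_{|p|<\pi<|q|}|\hat f(q-p)|^2\Big(1+\frac pq\Big).
\]
All terms are nonnegative. Keeping those with $pq>0$, we find
\begin{equation}\label{eq:var1}
\sigma^2\ge\frac1{2\pi}\sum_k\min(|k|,\pi)|\hat f(k)|^2\gtrsim s^2 .
\end{equation}
Cauchy's estimates now give $\log\chi(\tau)=-\tau^2/2+O(|\tau|^3/\sigma)$ for $|\tau|\le c\sigma$. Inequality \eqref{eq:esseen} with $T=c\sigma$ yields $d_K(S_f)\lesssim1/\sigma$.
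\end{proof}

\subsection{Counting statistics, dilations and optimality}\label{ss:sharp}

We return to the line. By Lemma~\ref{lem:var}, \eqref{eq:var1} and Fatou's lemma, both sine processes satisfy
\begin{equation}\label{eq:lower}
\Var S_f\gtrsim\iint_{\R^2}\frac{|f(x)-f(y)|^2}{1+|x-y|^2}\,dx\,dy .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor}]
By the upper bounds just proved, it suffices to show that the variance diverges.

For $f=1_X$, the integral in \eqref{eq:lower} equals $2\pi|X|-2\iint_{X^2}(1+|x-y|^2)^{-1}dx\,dy$. By the Riesz rearrangement inequality, among sets of given measure it is smallest for an interval. So it is at least $c\log|X|$.

For $f=\varphi(\cdot/L)$, the integral equals $\iint|\varphi(x)-\varphi(y)|^2(L^{-2}+|x-y|^2)^{-1}dx\,dy$. This increases to infinity when $\varphi\notin H^{1/2}$.
\end{proof}

For $\Sine_1$, the count in a long interval is integer valued and has large variance $\sigma^2$. After normalization its distribution function is constant on intervals of length $1/\sigma$, so $d_K\gtrsim1/\sigma$. For $\Sine_4$ we use a set whose period is the mean spacing.

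\begin{lemma}\label{lem:c4}
For even $L$ let $X_L=\bigcup_{0\le j<L/2}(2j,2j+1)$. Under $\Sine_4$, as $L\to\infty$,
\[
L\lesssim\Var\#_{X_L}\lesssim L\log L,\qquad c_4(\#_{X_L})\sim-\frac{L^2}{16\pi^2}.
\]
\end{lemma}

\begin{proof}
The lower bound on the variance follows from \eqref{eq:lower}. The upper bound follows from $\Var\#_{X_L}=V_1-V_2$ and $|\det K(x,y)|\lesssim(1+|x-y|)^{-1}$.

On $L^2(X_L)$, the operators $A$ and $D$ have norm $O(1)$ and Hilbert--Schmidt norm $O(L^{1/2})$, while $\|B\|_{\cS_2}\lesssim L$. By \eqref{eq:cycle}, $c_4=V_1-7V_2+12V_3-6V_4$. In these traces, products without $B$ contribute $O(L)$. Products with exactly one $B$ also contain a $D$, and contribute $O(L^{3/2})$. Let $\Omega$ have kernel $\sgn(x-y)$ on $X_L$. Then $\|B-\Omega/2\|_{\cS_2}\lesssim L^{1/2}$, because $IS-\frac12\sgn\in L^2(\R)$. Hence
\[
c_4(\#_{X_L})=-\tfrac38\Tr(DB)^2+O(L^{3/2})=-\tfrac3{32}\Tr(D\Omega)^2+O(L^{3/2}).
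\]

Let $\phi=\sum_j\phi_je^{ij\pi x}$ be the indicator of $(0,1)+2\mathbb Z$, so that $|\phi_{\pm1}|=1/\pi$. The multiplier of $S'$ is $m(p)=ip1_{|p|<\pi}$. Let $\Omega_1$ have kernel $\sgn(x-y)$ on $[0,1]^2$. Rescaling by $L$ gives
\[
\Tr(D\Omega)^2=L^2\Tr(M_L\Omega_1)^2,\qquad M_L=\phi(L\,\cdot)\,m(\cdot/L)\,\phi(L\,\cdot).
\]
If $u,v\in L^2(\R)$ have compactly supported Fourier transforms and $L$ is large, then
\[
\langle M_Lu,v\rangle=\sum_{|j|\le1}|\phi_j|^2\langle m(j\pi+\cdot/L)u,v\rangle .
\]
So the uniformly bounded operators $M_L$ converge weakly to $\pi^{-2}M_\infty$. Here $M_\infty$ is the multiplier $-i\pi\sgn p$, whose kernel is $1/(x-y)$ in the principal value sense. Approximating $\Omega_1$ in $\cS_2$ by operators of finite rank, we obtain $\Tr(M_L\Omega_1)^2\to\pi^{-4}\Tr(M_\infty\Omega_1)^2$.

On $[0,1]^2$ the kernel of $M_\infty\Omega_1$ is $2\log|x-y|-w(x)$, where $w(x)=\log(x(1-x))$. Therefore
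\begin{align*}
\Tr(M_\infty\Omega_1)^2&=4\iint\log^2|x-y|-4\iint w(x)\log|x-y|+\Big(\int w\Big)^2\\
&=14-4\Big(\frac92-\frac{\pi^2}6\Big)+4=\frac{2\pi^2}3 .
\end{align*}
This gives the stated constant.
\end{proof}

\begin{proof}[Proof of optimality in Theorem~\ref{thm:sine} for $\Sine_4$]
Take $f=1_{X_L}$ with $X_L$ as in Lemma~\ref{lem:c4}, and let $\xi$ be the normalized count. By that lemma, $\sigma\to\infty$ and $-c_4(\xi)\gtrsim\log^{-2}\sigma$.

By Montel's theorem, \eqref{eq:Psi} persists in the limit $\ell\to\infty$. The $j$-th Taylor coefficient of $\Psi$ is thus at most $(C/\log\sigma)^{j/2}$ in modulus, for an absolute constant $C$. For real $\tau$, only even powers contribute to $\operatorname{Re}\Psi$. So for $\tau\in[-1,1]$,
\[
\operatorname{Re}\chi(\tau)-e^{-\tau^2/2}=\frac{c_4(\xi)}{24}\,\tau^4e^{-\tau^2/2}+O(\log^{-3}\sigma).
\]
Integrate against $\kappa(\tau)$, and let $\Phi(x)=\int\kappa(\tau)\cos(\tau x)\,d\tau$. If $\mathcal N$ is standard normal, then for large $L$
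\[
\log^{-2}\sigma\lesssim|\E\Phi(\xi)-\E\Phi(\mathcal N)|\le\|\Phi'\|_{L^1(\R)}\,d_K(\#_{X_L}).
\]
Since $\Phi$ is a fixed Schwartz function, this completes the proof of Theorem~\ref{thm:sine}.
\end{proof}

\end{document}
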